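\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mk}{\mathbf{m}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}

\title{Correcting One Deletion and One Transposition Within a Polylogarithmic Factor of the Sphere-Packing Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Ge proved that a $q$-ary code of length $n$ correcting one deletion together with one adjacent transposition has $O(q^n/n^2)$ codewords, and that the same holds when both errors act on blocks of a fixed length $b$. Published constructions guarantee about $q^n/n^3$ codewords. We show that for every fixed $q\ge2$ and $b\ge1$ there are such codes with $q^n/(n^2(\log n)^{O(1)})$ codewords. Hence these upper bounds can be improved by at most a polylogarithmic factor, and the optimal redundancy is $2\log n+O(\log\log n)$. The usual method, which supplements the Varshamov--Tenengolts checksum with a separate linear checksum, requires a tricolored sum-free set, and the known constructions of such sets lose a factor $2^{\Omega(\sqrt{\log n})}$. We avoid this loss by placing the extra information inside the Varshamov--Tenengolts checksum and letting the position of the deletion select which part of it is read. For $b=1$, the same redundancy is attained when the deletion is replaced by an insertion or by a substitution.
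\end{abstract}

\section{Introduction}
Let $\bx$ be a sequence of length $n$ over an alphabet of size $q$. A deletion removes one entry of $\bx$, an insertion adds one, a substitution changes one, and an adjacent transposition (a transposition, for short) exchanges two unequal neighbors. These four operations generate the Damerau--Levenshtein metric \cite{Damerau,Lev}. Throughout the paper $q$ is fixed and $n$ grows.

Deletions and transpositions are well understood in the following cases. The Varshamov--Tenengolts (VT) code corrects one deletion with redundancy $\log n+O(1)$ \cite{Lev}. The largest code correcting a fixed number $t$ of transpositions has size $\Theta(q^n/n^t)$ \cite{KKG}. One deletion \emph{or} one transposition in a binary sequence can be corrected with redundancy $\log n+O(\log\log n)$ \cite{GGRW}.

Less is known when both errors occur in the same sequence. Gabrys, Yaakobi and Milenkovic \cite{GYM} constructed binary codes for one deletion and $t$ transpositions with redundancy $(2t+1)\log n+O(1)$. They also treated one deletion and one transposition of blocks of length at most $b$, with a coefficient of $\log n$ that grows like $\log b$.\footnote{The expression $\lceil\log b\rceil\log n+O(b^2\log\log n)$ quoted in \cite{YG} for this construction cannot be read literally for small $b$: at $b=2$ it falls below the lower bound of \cite{YG}. For ordinary deletions and transpositions, \cite{WVT} lists the coefficient $2t+1$ as the best known.} Wang, Vu and Tan \cite{WVT} obtained $(1+t^++t^-)\log n+O(1)$ when the two directions of a binary transposition have separate budgets $t^+$ and $t^-$. A single transposition of unknown direction requires $t^+=t^-=1$, so this again gives $3\log n+O(1)$. More recently, Bui \emph{et al.} \cite{BWHV} gave explicit binary codes for $t$ Damerau--Levenshtein errors with coefficient $2t$. En Gad \cite{EnGad1,EnGad2} reached the coefficient $2t-1$ for $t\ge2$ bounded substring edits over any fixed alphabet. For one block deletion and one block transposition, this is $3\log n+O(\log\log n)$.

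Ye and Ge \cite{YG} proved the corresponding sphere-packing bounds. Let $A_q(n,b)$ be the maximum size of a code correcting one deletion and one transposition of blocks of length exactly $b$. Their Theorems IV.1 and V.1 give $A_q(n,b)=O(q^n/n^2)$ for fixed $q$ and $b$. This leaves a gap of a factor about $n$, even for $b=1$, where they determined the size of every error ball. We prove that for fixed $q\ge2$ and $b\ge1$,
\begin{equation*}
A_q(n,b)\ \ge\ \frac{q^n}{n^2(\log n)^{O(1)}} .
\end{equation*}
So for one deletion and one transposition, their bounds are tight up to a polylogarithmic factor. We make no claim about larger numbers of errors.

The difficulty is that moving the deleted symbol by two places can cancel, in the VT checksum, two transpositions elsewhere. Ruling this out with a separate linear checksum is an additive problem, for which the known solutions are of Behrend type \cite{Behrend} and add a term of order $\sqrt{\log n}$ to the redundancy. Most of our work goes into avoiding that term. We use Behrend's coloring, but we never store the colors.

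Several ingredients are borrowed. Cutting a sequence at occurrences of short markers is standard for deletion codes \cite{BGZ,GGRW}. Prefix sums were applied to transpositions in \cite{GYM}, and moment checksums with a count of sign changes are used, for example, in \cite{SB}. Nearly orthogonal vectors are the usual tool for deterministic point queries \cite{NNW}. Adding one check onto another and cancelling it later resembles piggybacking in distributed storage \cite{RSR}. To our knowledge, the use of the deletion position to query information carried by the VT checksum is new.

Section~\ref{sec_pre} fixes notation and explains the obstruction and the method. Section~\ref{sec_diff} describes the difference of two confusable sequences, and Section~\ref{sec_tools} provides two auxiliary constructions. The main theorem is proved in Section~\ref{sec_main} and extended to insertions and substitutions in Section~\ref{sec_ext}. Section~\ref{sec_con} lists what remains open.

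\section{Preliminary}\label{sec_pre}
Let $\Sigma_q=\{0,\ldots,q-1\}$. Intervals $[i,j]$ consist of integers, and $[n]=[1,n]$. Logarithms are to base $2$, and the redundancy of a code $\mathcal C\subseteq\Sigma_q^n$ is $\log(q^n/|\mathcal C|)$. The integers $q\ge2$ and $b\ge1$ are fixed, all implied constants may depend on them, and $n$ is sufficiently large.

For a finitely supported function $\mu$ on $\Z$, write
$$
\mu(I)=\sum_{z\in I}\mu(z),\qquad \langle f,\mu\rangle=\sum_z f(z)\mu(z),\qquad \|\mu\|_1=\sum_z|\mu(z)|.
$$
We use $z^i$ also for the function $z\mapsto z^i$, and $1_I$ for the indicator of $I$. For a real number $\alpha$, let $\{\alpha\}$ be its fractional part and $\|\alpha\|$ its distance to the nearest integer.

A \emph{$b$-block deletion} removes $b$ consecutive entries. A \emph{$b$-block transposition} exchanges two adjacent substrings of length $b$. An ordinary transposition \emph{at position $k$} exchanges entries $k$ and $k+1$.

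\begin{definition}
Let $\cB^b_{1,1}(\bx)$ be the set of sequences obtained from $\bx$ by one $b$-block deletion and at most one $b$-block transposition, in either order. Two sequences $\bx,\bx'\in\Sigma_q^n$ are \emph{confusable} if $\cB^b_{1,1}(\bx)\cap\cB^b_{1,1}(\bx')\ne\emptyset$. A \emph{$(1,1,b)$-code} is a subset of $\Sigma_q^n$ in which no two distinct sequences are confusable. Its maximum size is $A_q(n,b)$.
\end{definition}

These are the codes of \cite[Definition V.1]{YG} with $s=t=1$.

For $r\in[b]$ and $\alpha\in\Sigma_q$, form the binary sequence whose $i$-th entry is $1$ exactly when $x_{(i-1)b+r}=\alpha$. We call these $g=bq$ sequences the \emph{rows} of $\bx$ and denote them by $\bx^1,\ldots,\bx^g$. They determine $\bx$.

\begin{lemma}\label{lem_rows}
Let $\by\in\cB^b_{1,1}(\bx)$. There are $p,k\in[n]$ such that each row $\by^\rho$ is obtained from $\bx^\rho$ by a deletion at a position $p_\rho$ with $|p_\rho-p|\le2$, followed by at most one transposition, at a position $k_\rho$ with $|k_\rho-k|\le2$.
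\end{lemma}
\begin{IEEEproof}
A block deletion starting at position $j$ deletes one entry of each row, at position $\lceil j/b\rceil$ or $\lceil j/b\rceil+1$. A block transposition starting at $j$ exchanges two neighboring, possibly equal, entries of each row, at one of the same two positions. If the deletion comes first, we are done.

Suppose that the exchange comes first, and consider one row. If the deleted entry is one of the two exchanged entries, the combined effect is a single deletion. Otherwise the two operations can be performed in the opposite order. In both cases the positions change by at most $1$.
\end{IEEEproof}

A \emph{marker} is one of the $32$ binary sequences of length $5$. A binary sequence is \emph{$\ell$-dense} if each of its substrings of length $\ell$ contains every marker. Put
$$
w_0=5\lceil q^5\ln(64gn)\rceil,\qquad w=4w_0=\Theta(\log n),
$$
and call $\bx\in\Sigma_q^n$ \emph{regular} if all its rows are $w_0$-dense.

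\begin{lemma}\label{lem_regular}
At least half of the sequences in $\Sigma_q^n$ are regular. A sequence obtained from a $w_0$-dense sequence by at most one deletion or substitution, followed by at most one transposition, is $w$-dense.
\end{lemma}
\begin{IEEEproof}
For uniformly random $\bx$, five given consecutive entries of a row equal a given marker with probability at least $q^{-5}$. So $\bx$ fails to be regular with probability at most $32gn(1-q^{-5})^{w_0/5}\le1/2$.

For the second statement, take a substring of length $4w_0$, remove the changed entries, and cut it at the deletion. This leaves at most three substrings of the original sequence, of total length at least $4w_0-3$. One of them has length at least $w_0$.
\end{IEEEproof}

\subsection{The obstruction to a separate checksum}
The next lemma is not needed for the main theorem, but it explains the form of the construction. A \emph{tricolored sum-free set} of size $m$ in an abelian group is a family of triples $(\alpha_i,\beta_i,\gamma_i)$, $i\in[m]$, such that $\alpha_j+\beta_l=\gamma_i$ if and only if $i=j=l$.

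\begin{lemma}\label{lem_barrier}
Let $q=2$ and $b=1$, and let $a_1,\ldots,a_n$ lie in a finite abelian group $G$. Suppose that $(\sum x_i,\sum ix_i,\sum x_ia_i)\in\Z^2\times G$ takes different values on any two distinct confusable regular sequences. Then $G$ contains a tricolored sum-free set of size $\lfloor n/3\rfloor$.
\end{lemma}
\begin{IEEEproof}
Put $h_k=a_{k+1}-a_k$. The move $10\to01$ at position $k$ adds $(0,1,h_k)$ to the three checksums. We show that $h_{3j-2}+h_{3l-1}\ne h_{3i-2}+h_{3i-1}$ unless $i=j=l$.

Suppose that $i\notin\{j,l\}$. Obtain $\bx'$ from a suitable $\bx$ by changing $011$ to $110$ on $[3i-2,3i]$, and making the move $10\to01$ first at $3l-1$ and then at $3j-2$. After the $0$ in $[3i-2,3i]$ is deleted from both, the sequences are two transpositions apart. So $\bx$ and $\bx'$ are confusable. Their first two checksums agree, so the third must differ, which is the required inequality.

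If $i=j\ne l$, use only the moves $01\to10$ at $3i-1$ and $10\to01$ at $3l-1$. The case $i=l\ne j$ is symmetric. In each case at most nine entries are prescribed. Filling the rest from a periodic de Bruijn sequence of order $5$ makes both sequences regular.
\end{IEEEproof}

By the arithmetic removal lemma \cite{Green}, a tricolored sum-free set in $G$ has size $o(|G|)$. Thus $|G|/n\to\infty$ in Lemma~\ref{lem_barrier}. The smallest groups known to us that contain such a set have order $n2^{\Theta(\sqrt{\log n})}$.

\subsection{General framework}
We use two checksums of $\log n+O(1)$ bits each. The first is a VT checksum. It forces the deletions in two confusable sequences to be close to each other. The second forces a three-term linear relation between this common position and the positions of the two transpositions. If the three positions have the same Behrend color, the relation has only trivial solutions.

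An encoding of the colors, the \emph{payload}, is added to the low-order part of the VT checksum. If the payloads of the two sequences differ, the deletion must move by just the amount that compensates for the difference. We measure this movement modulo $1$, with a weight that depends on where the deletion lies. This reads one linear functional of the payload, selected by the deletion. It costs $O(1)$ bits, and it tests whether the transpositions have the color of the deletion.

The payload blurs the fine position of the deletion, so the argument only resolves coarse positions. We therefore repeat it at $O(\log\log n)$ scales.

\section{On the Difference of Two Confusable Sequences}\label{sec_diff}
\subsection{A local statistic}
We need a bounded statistic which moves with the sequence under a shift and whose total is changed by every transposition.

Let $\bv$ be a binary sequence and $\mk$ a marker. The \emph{cut points} of $\bv$ are the position $1$ and the starting positions of the occurrences of $\mk$. The \emph{segment} of a cut point $c$ runs from $c$ to just before the next cut point, or to the end of $\bv$. Define $\phi_{\mk}(\bv):\Z\to\{0,1,2\}$ by
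$$
\phi_{\mk}(\bv)(c)=\Big(\sum_{i\text{ in the segment of }c}(i-c)v_i\Big)\bmod 3
$$
at cut points, and by $0$ elsewhere. For a function $f$ on $\Z$, let $\pi_pf$ take the value $f(z)$ at $z<p$, the value $0$ at $p$, and the value $f(z-1)$ at $z>p$.

\begin{lemma}\label{lem_local}
Let $\bv$ be $w$-dense, and let $\bv'$ be obtained from $\bv$ by one deletion, substitution or transposition at position $p$. Put $\lambda=\phi_{\mk}(\bv)-\pi_p\phi_{\mk}(\bv')$ for a deletion, and $\lambda=\phi_{\mk}(\bv)-\phi_{\mk}(\bv')$ otherwise.
\begin{enumerate}[$(i)$]
\item The function $\lambda$ is supported on $[p-w-5,p+1]$, and $\|\lambda\|_1\le14$.
\item For a transposition, $\lambda(\Z)\equiv v_{p+1}-v_p\pmod 3$ for all but at most $12$ markers $\mk$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) For $c\ge2$, the value $\phi_{\mk}(\bv)(c)$ depends only on the suffix of $\bv$ starting at $c$. Hence $\lambda(c)=0$ for $c\ge p+2$. The cut points $c\le p-5$ are the same in $\bv$ and $\bv'$, and all but the last of them have the same segment in both. By density, the last one is at least $p-w-5$. So $\lambda$ vanishes outside this point and the six points of $[p-4,p+1]$. Moreover $|\lambda|\le2$.

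(ii) At most $12$ markers start in $[p-4,p+1]$ in $\bv$ or in $\bv'$. For any other marker the two sequences have the same cut points, and $p$ and $p+1$ lie in one segment. The defining sums for this segment differ by $v_{p+1}-v_p$.
\end{IEEEproof}

Number the pairs $(\rho,\mk)$ by $\iota(\rho,\mk)\in[0,32g-1]$, and for $\bx\in\Sigma_q^n$ put
$$
\phi(\bx)=\sum_{\rho,\mk}29^{\iota(\rho,\mk)}\phi_{\mk}(\bx^\rho),\qquad C=29^{32g+1}.
$$

\subsection{Decomposition of the difference}
For a binary sequence $\bv$, let $S(\bv)$ be the function equal to $v_1+\cdots+v_z$ at each position $z$ of $\bv$, and to $0$ elsewhere.

Let $\bx,\bx'$ be regular, and let $\by\in\cB^b_{1,1}(\bx)\cap\cB^b_{1,1}(\bx')$. Take $p,k$ and $p',k'$ from Lemma~\ref{lem_rows}, and define
$$
I_0=[\min(p,p')-2w,\ \max(p,p')+2w],\quad I_1=[k-2w,k+2w],\quad I_2=[k'-2w,k'+2w].
$$
Note that $|I_1|=|I_2|\le|I_0|$. Put
$$
\mu=\phi(\bx)-\phi(\bx'),\qquad e^\rho=S(\bx^\rho)-S(\bx'^\rho).
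$$

\begin{lemma}\label{lem_diff}
Suppose that $\bx^\rho$ and $\bx'^\rho$ have the same weight modulo $2$ for every $\rho$. Then $\mu=\mu_0+\mu_1+\mu_2$ and $e^\rho=e_0^\rho+e_1^\rho+e_2^\rho$, where $\mu_a$ and $e_a^\rho$ are integer-valued and supported on $I_a$. With $M_a=\mu_a(\Z)$, the following hold.
\begin{enumerate}[$(i)$]
\item $|\mu_a(I)|\le C$ for every interval $I$. In particular, $|M_a|\le C$.
\item Each $e_a^\rho$ has values in $\{0,\pm1\}$. Each of $e_1^\rho$ and $e_2^\rho$ is nonzero at no more than two points, and $e_0^\rho$ does not change sign.
\item $|e_0^1(\Z)|\ge|I_0|/w-6$.
\item If $a\in\{1,2\}$ and $M_a=0$, then $\mu_a=0$ and $e_a^\rho=0$ for all $\rho$.
\item If $M_1+M_2=0$ and $I_0$ is disjoint from $I_1\cup I_2$, then $e_1^\rho(\Z)+e_2^\rho(\Z)=0$ for all $\rho$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\bu^\rho$ be $\bx^\rho$ with entry $p_\rho$ deleted. Put $\tau_\rho=u^\rho_{k_\rho}-u^\rho_{k_\rho+1}$ if a transposition follows in this row, and $\tau_\rho=0$ otherwise. Use primes for the same objects attached to $\bx'$.

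We first treat $e^\rho$. By the parity assumption, the same bit $\varepsilon$ is deleted from $\bx^\rho$ and $\bx'^\rho$. Let $\bv$ and $\bv'$ be obtained from $\by^\rho$ by inserting $\varepsilon$ at position $p_\rho$ and $p'_\rho$, respectively. Set
$$
e_0^\rho=S(\bv)-S(\bv'),\qquad e_1^\rho=S(\bx^\rho)-S(\bv),\qquad e_2^\rho=S(\bv')-S(\bx'^\rho).
$$
If $p_\rho\le p'_\rho$, then $e_0^\rho(z)=\varepsilon-y^\rho_z$ for $p_\rho\le z<p'_\rho$, and $e_0^\rho$ vanishes elsewhere. The other case is symmetric, with the opposite sign. So $e_0^\rho$ does not change sign. This range of $z$ has at least $|I_0|-4w-5$ elements and $\by^\rho$ is $w$-dense, which gives (iii).

Since $S(\bu^\rho)-S(\by^\rho)=\tau_\rho1_{\{k_\rho\}}$, the function $e_1^\rho$ equals $\tau_\rho$ at $k_\rho$ if $k_\rho<p_\rho$, equals $\tau_\rho$ at $k_\rho+1$ if $k_\rho+1\ge p_\rho$, and vanishes otherwise. The same holds for $-e_2^\rho$ with primes. This proves (ii). If $I_0$ is disjoint from $I_1\cup I_2$, then exactly one of the two conditions holds in each case, and so
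\begin{equation}\label{eq_tau}
e_1^\rho(\Z)+e_2^\rho(\Z)=\tau_\rho-\tau'_\rho .
\end{equation}

We now treat $\mu$. Fix $(\rho,\mk)$, and put
$$
f=\phi_{\mk}(\by^\rho),\qquad \lambda=\phi_{\mk}(\bx^\rho)-\pi_{p_\rho}\phi_{\mk}(\bu^\rho),\qquad \nu=\pi_{p_\rho}\big(\phi_{\mk}(\bu^\rho)-f\big).
$$
Then
$$
\phi_{\mk}(\bx^\rho)-\phi_{\mk}(\bx'^\rho)=\big(\pi_{p_\rho}f-\pi_{p'_\rho}f+\lambda-\lambda'\big)+\nu-\nu'.
$$
Summing the three terms on the right with the weights $29^{\iota(\rho,\mk)}$ defines $\mu_0,\mu_1,\mu_2$. The function $\pi_{p_\rho}f-\pi_{p'_\rho}f$ is supported between $p_\rho$ and $p'_\rho$. Its sum over $(-\infty,z]$ is $0$ or $\pm f(z)$, so its sum over any interval is at most $4$ in absolute value. Lemma~\ref{lem_local}(i) now gives the supports, and bounds every interval sum of each of the three terms by $32$. This proves (i).

A sum $\sum_i d_i29^i$ with integers $|d_i|\le28$ vanishes only if all $d_i$ vanish. So if $M_1=0$, then $\nu(\Z)=0$ for every $(\rho,\mk)$. Lemma~\ref{lem_local}(ii) then gives $\tau_\rho=0$ for all $\rho$, and hence $\mu_1=0$ and $e_1^\rho=0$. The same argument applies to $M_2$, which proves (iv).

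If $M_1+M_2=0$, then $\nu(\Z)=\nu'(\Z)$ for every $(\rho,\mk)$. Since $32>24$, each row has a marker to which Lemma~\ref{lem_local}(ii) applies for both transpositions. Thus $\tau_\rho\equiv\tau'_\rho\pmod3$, so $\tau_\rho=\tau'_\rho$, and (v) follows from \eqref{eq_tau}.
\end{IEEEproof}

Call an index $a$ \emph{active} if $a=0$ or $M_a\ne0$. By (iv), the functions $\mu$ and $e^\rho$ are supported on the intervals with active indices. Summation by parts and (i) give
\begin{equation}\label{eq_abel}
|\langle z,\mu_a\rangle-M_az_a|\le C|I_a|\qquad\text{for every }z_a\in I_a .
\end{equation}

\section{Colorings and Queries}\label{sec_tools}
The first lemma is Behrend's construction \cite{Behrend}, stated for all bounded three-term relations at once.

\begin{lemma}\label{lem_behrend}
For every $N\ge2$ there is a coloring of $\Z$ with $2^{O(\sqrt{\log N})}$ colors and the following property. Let $B_0,B_1,B_2$ have the same color and differ pairwise by less than $N$. If $\sum M_a=\sum M_aB_a=0$ for some nonzero integers $M_0,M_1,M_2\in[-C,C]$, then $B_0=B_1=B_2$.
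\end{lemma}
\begin{IEEEproof}
Let $d=\lceil\sqrt{\log N}\rceil$ and $H=3C\cdot2^d$. Let $v(B)\in[0,H-1]^d$ be the vector of base-$H$ digits of $B\bmod H^d$. Color $B$ by the numbers $\lfloor v_i(B)/2^d\rfloor$, for all $i$, together with $\sum_iv_i(B)^2$. There are at most $(3C)^ddH^2$ colors.

Under the hypotheses, the entries of
$$
\sum_aM_av(B_a)=\sum_aM_a\big(v(B_a)-v(B_0)\big)
$$
are less than $H$ in absolute value. Read as digits, they represent $0$ modulo $H^d$. The lowest nonzero entry would then be divisible by $H$, so the vector is zero. Hence one of the three vectors $v(B_a)$ is a proper convex combination of the other two. They lie on a sphere, so they coincide. Since $H^d\ge N$, the $B_a$ coincide as well.
\end{IEEEproof}

The second lemma packs a point-query sketch, as in \cite{NNW}, into a single integer. A query is then one multiplication modulo $1$.

\begin{lemma}\label{lem_query}
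Fix an integer $T\ge1$. For every $K\ge4$ there are integers $\sigma_1,\ldots,\sigma_K$, of absolute value $2^{O(\log K\log\log K)}$, and rationals $\theta_1,\ldots,\theta_K\in[-1,1]$ with the following property. If $\kappa_1,\ldots,\kappa_K$ are integers with $\sum_{c'}|\kappa_{c'}|\le T$ and $\kappa_c\ne0$, then
$$
\Big\|\theta_c\sum_{c'}\kappa_{c'}\sigma_{c'}\Big\|\ge\frac1{5T}.
$$
\end{lemma}
\begin{IEEEproof}
Let $d=\lceil200T^2\ln(4K)\rceil$. By Hoeffding's inequality, the inner product of a random vector in $\{\pm1\}^d$ with a fixed one exceeds $d/(10T)$ in absolute value with probability less than $1/K$. So we can greedily choose $v_1,\ldots,v_K\in\{\pm1\}^d$ with $|v_c\cdot v_{c'}|\le d/(10T)$ for $c\ne c'$. Put $H=4Td$ and
$$
\sigma_c=\sum_{i=0}^{d-1}v_{c,i}H^i,\qquad \theta_c=\sum_{i=0}^{d-1}v_{c,i}H^{-i-1}.
$$
Then $|\sigma_c|\le H^d$ and $|\theta_c|\le1$.

Expand $\theta_c\sigma_{c'}=\sum_{i,i'}v_{c,i}v_{c',i'}H^{i'-i-1}$. The terms with $i'>i$ are integers. Those with $i'=i$ sum to $v_c\cdot v_{c'}/H$. The remaining terms have total absolute value at most $2d/H^2\le1/(40T^2)$. So modulo $1$, and up to an error of at most $1/(20T^2)$, the product equals $1/(4T)$ if $c=c'$ and $0$ otherwise.

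Therefore $\theta_c\sum_{c'}\kappa_{c'}\sigma_{c'}$ is within $1/(20T)$ of $\kappa_c/(4T)$ modulo $1$. The result follows from $1\le|\kappa_c|\le T$.
\end{IEEEproof}

\section{Lower Bound on Codes Correcting One Block Deletion and One Block Transposition}\label{sec_main}
\subsection{The syndrome}
Put $T=15C$ and $R=16C$. Define the scales
$$
L_j=w^{24\cdot2^{J-j}}\qquad(0\le j\le J),
$$
where $J\ge1$ is the least integer for which $L_0\ge n$. Thus $L_{j-1}=L_j^2$, $L_J=w^{24}$, $L_1<n$ and $J=O(\log\log n)$.

For $j\in[J]$ and $B\in\Z$, define the \emph{window}
$$
W_{j,B}=[BL_j+1,(B+4)L_j].
$$
For fixed $j$, the windows with $B$ in a given class modulo $4$ partition $\Z$.

Let $\beta_j$ be the coloring of Lemma~\ref{lem_behrend} with $N=8L_j$, and give $W_{j,B}$ the color
$$
\chi_j(B)=\big(B\bmod R,\ \beta_j(B)\big).
$$
There are $2^{O(\sqrt{\log L_j})}$ such colors. Lemma~\ref{lem_query} assigns numbers $\sigma_{j,c}$ and $\theta_{j,c}$ to each color $c$. Since $L_j\ge w^{24}$ and $n$ is large, we have $|\sigma_{j,c}|\le L_j^{1/6}/4$.

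The payload at scale $j$ is $\langle f_j,\phi(\bx)\rangle$, where
$$
f_j=L_j^{1/3}\sum_{B\in\Z}\sigma_{j,\chi_j(B)}1_{W_{j,B}} .
$$
The function $f_j$ is integer-valued and constant on each interval $[BL_j+1,(B+1)L_j]$. With $f_{>j}=\sum_{i=j+1}^Jf_i$, we have
\begin{equation}\label{eq_size}
|f_j|\le L_j^{1/2},\qquad |f_{>j}|\le2L_j^{1/4}.
\end{equation}
For $0\le j\le J$, using pointwise products, put
$$
\psi_j(\bx)=S(\bx^1)+f_{>j}\,\phi(\bx).
$$
The two large checksums are
$$
V(\bx)=\psi_0(\bx)(\Z),\qquad F(\bx)=\langle z,\phi(\bx)\rangle .
$$
Thus $V$ is a VT checksum of the first row, plus all the payloads.

Finally, for $j\in[J]$ and a residue $r$ modulo $R$, define the query weight
$$
h_{j,r}(z)=L_j^{-1/3}\theta_{j,\chi_j(B)},
$$
where $B$ is the unique integer with $B\equiv r\pmod R$ and $(B-1)L_j<z\le(B+R-1)L_j$.

\begin{definition}\label{dfn_syndrome}
Let $P=4L_J$ and $Q=4P^9$, and let $C'$ be the integer constant fixed in Claim~\ref{clm_exact} below. The \emph{syndrome} of $\bx\in\Sigma_q^n$ consists of the following values, for all $\rho\in[g]$, $j\in[J]$ and residues $r$ modulo $R$:
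\begin{enumerate}[(S1)]
\item the weight of $\bx^\rho$ modulo $2$;
\item $V(\bx)$ and $F(\bx)$ modulo $C'n$;
\item $\phi(\bx)(\Z)$ and $\sum_{B\equiv r}\phi(\bx)(W_{j,B})$ modulo $4C$;
\item $\big\lfloor20T\,\{\langle h_{j,r},\psi_j(\bx)\rangle\}\big\rfloor$;
\item $\langle z^i,S(\bx^\rho)\rangle$ modulo $Q$, for $0\le i\le8$.
\end{enumerate}
\end{definition}

The number of possible syndromes is at most
\begin{equation}\label{eq_count}
2^g\,(C'n)^2\,(4C)^{1+JR}\,(20T)^{JR}\,Q^{9g}=n^2(\log n)^{O(1)}.
\end{equation}

\subsection{Cancelling the payloads}
In this subsection and the next, $\bx$ and $\bx'$ are confusable regular sequences with the same syndrome. By (S1), Lemma~\ref{lem_diff} applies, and we use its notation.

The interval $I_a$ splits into at most $|I_a|/L_i+2$ intervals on which $f_i$ is constant. So Lemma~\ref{lem_diff}(i) and \eqref{eq_size} give, for $j\in[J]$,
\begin{equation}\label{eq_payload}
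|\langle f_{>j-1},\mu\rangle|\le3C\sum_{i=j}^JL_i^{1/2}\Big(\frac{|I_0|}{L_i}+2\Big)\le\frac{6C|I_0|}{w^{12}}+12CL_j^{1/2}.
\end{equation}

\begin{claim}\label{clm_exact}
If the constant $C'$ is large enough, then $M_0+M_1+M_2=0$ and
\begin{align}
&e^1(\Z)+\sum_{j=1}^J\langle f_j,\mu\rangle=0,\label{eq_V}\\
&|M_0z_0+M_1z_1+M_2z_2|\le3C|I_0|\qquad\text{for all }z_a\in I_a .\label{eq_F}
\end{align}
\end{claim}
\begin{IEEEproof}
The first statement follows from (S3) and $|\sum M_a|\le3C$. The left side of \eqref{eq_V} equals $V(\bx)-V(\bx')$, and it is $O(n)$ by Lemma~\ref{lem_diff}(ii) and \eqref{eq_payload}. Also $F(\bx)-F(\bx')=\langle z,\mu\rangle$ is $O(n)$ by \eqref{eq_abel}. These estimates do not depend on $C'$. So for large $C'$, (S2) forces both differences to vanish. Now \eqref{eq_F} follows from \eqref{eq_abel}.
\end{IEEEproof}

\begin{lemma}\label{lem_scales}
For every $0\le j\le J$:
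\begin{itemize}
\item[$(A_j)$] $\langle f_i,\mu\rangle=0$ for all $1\le i\le j$;
\item[$(B_j)$] if $M_0\ne0$, then the intervals $I_a$ with active $a$ lie in one interval of size $4L_j$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We use induction on $j$. Statement $(A_0)$ is empty, and $(B_0)$ holds because $L_0\ge n$. Let $j\ge1$ and assume $(A_{j-1})$ and $(B_{j-1})$. We drop the index $j$ from $L_j$, $W_{j,B}$, $\chi_j$, $\sigma_{j,c}$ and $\theta_{j,c}$.

\emph{Step 1: the two deletions are close.}
By \eqref{eq_V} and $(A_{j-1})$, we have $e^1(\Z)=-\langle f_{>j-1},\mu\rangle$. Parts (ii) and (iii) of Lemma~\ref{lem_diff}, together with \eqref{eq_payload}, give
$$
\frac{|I_0|}{w}-10\le\frac{6C|I_0|}{w^{12}}+12CL^{1/2}.
$$
Hence $|I_0|=O(wL^{1/2})$. Since $w\le L^{1/24}$, for large $n$ we have
\begin{equation}\label{eq_short}
3C|I_0|\le L .
\end{equation}
In particular, each $I_a$ meets at most five windows, and these have consecutive indices.

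Define the \emph{mass} of a color $c$ by
$$
\kappa_c=\sum_{B:\ \chi(B)=c}\mu(W_B).
$$
Then $\sum_c|\kappa_c|\le15C=T$ and
\begin{equation}\label{eq_fj}
\langle f_j,\mu\rangle=L^{1/3}\sum_c\kappa_c\sigma_c .
\end{equation}
Each $I_a$ meets at most one window from each residue class modulo $R$. So the sum below has absolute value at most $3C$, and (S3) gives
\begin{equation}\label{eq_residue}
\sum_{B\equiv r\ (\mathrm{mod}\ R)}\mu(W_B)=0\qquad\text{for every }r.
\end{equation}

\emph{Step 2: if $W_B$ meets $I_0$, then $\kappa_{\chi(B)}=0$.}
Let $c=\chi(B)$ and $h=h_{j,r}$ with $r=B\bmod R$. By \eqref{eq_short}, $I_0\subseteq[(B-1)L+1,(B+5)L]$. So $h$ takes the constant value $\eta=L^{-1/3}\theta_c$ on $I_0$. Put
$$
\delta=\psi_j(\bx)-\psi_j(\bx')=e^1+f_{>j}\,\mu .
$$
By \eqref{eq_V} and $(A_{j-1})$, we have $\delta(\Z)=-\langle f_j,\mu\rangle$.

Outside $I_0$, the function $\delta$ is supported on the $O(w)$ points of $I_1\cup I_2$, and its values are $O(L^{1/4})$ by \eqref{eq_size}. Also $|h-\eta|\le2L^{-1/3}$ everywhere. Using \eqref{eq_fj}, we obtain
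$$
\langle h,\delta\rangle=\eta\,\delta(\Z)+\langle h-\eta,\delta\rangle
=-\theta_c\sum_{c'}\kappa_{c'}\sigma_{c'}+O(wL^{-1/12}).
$$
The error term is $O(1/w)$, and (S4) gives $\|\langle h,\delta\rangle\|<1/(20T)$. So for large $n$, Lemma~\ref{lem_query} forces $\kappa_c=0$.

\emph{Step 3: the case $M_0=0$.}
Here $M_1=-M_2$. If both vanish, then $\mu_1=\mu_2=0$. Otherwise \eqref{eq_F} and \eqref{eq_short} give $|k-k'|\le L$. In either case $\mu_1+\mu_2$ is supported on an interval $I$ of size at most $3L$. This interval meets at most seven windows, with consecutive indices.

Fix a residue $r$ modulo $R$. At most one window $W_B$ with $B\equiv r$ meets $I_0$, and at most one window $W_{B'}$ with $B'\equiv r$ meets $I$. So among the colors with first component $r$, only $\chi(B)$ and $\chi(B')$ can have nonzero mass. Step~2 excludes $\chi(B)$, which leaves at most one color. By \eqref{eq_residue}, its mass is zero too. Thus all masses vanish, and \eqref{eq_fj} gives $(A_j)$. Statement $(B_j)$ is vacuous.

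\emph{Step 4: the case $M_0\ne0$.}
By \eqref{eq_short}, each $I_a$ is split by at most one of the four partitions of $\Z$ into windows. So there is one partition in which $I_a\subseteq W_{B_a}$ for $a=0,1,2$. Since $4\mid R$, all windows of color $\chi(B_0)$ belong to this partition. Step~2 gives
$$
\sum_{a:\ \chi(B_a)=\chi(B_0)}M_a=\kappa_{\chi(B_0)}=0 .
$$
As $M_0\ne0$, this sum has at least two terms. If an index $a$ is missing from it, then $M_a=0$, because $M_0+M_1+M_2=0$. Hence all $B_a$ with active $a$ have the same color.

In particular, they are congruent modulo $R$, so $R$ divides $\sum M_aB_a$. On the other hand, every $z_a\in I_a$ satisfies $|z_a-B_aL|\le4L$. So \eqref{eq_F} and \eqref{eq_short} give
$$
\Big|\sum_aM_aB_a\Big|\le12C+1<R .
$$
Therefore $\sum M_aB_a=0$.

We claim that the $B_a$ with active $a$ coincide. With two active indices this is immediate. With three, $(B_{j-1})$ and $L_{j-1}=L^2$ show that they differ by less than $4L+4\le8L$, and Lemma~\ref{lem_behrend} applies. So all active intervals lie in $W_{B_0}$, which proves $(B_j)$.

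It follows that $\mu$ is supported on $W_{B_0}$. The seven windows meeting $W_{B_0}$ have distinct residues modulo $R$. So \eqref{eq_residue} gives $\mu(W_B)=0$ for every $B$, and \eqref{eq_fj} gives $(A_j)$.
\end{IEEEproof}

\subsection{The lower bound}
\begin{lemma}\label{lem_equal}
Two confusable regular sequences with the same syndrome are equal.
\end{lemma}
\begin{IEEEproof}
By $(A_J)$ and \eqref{eq_V}, we have $e^1(\Z)=0$. So $|I_0|\le10w$ by parts (ii) and (iii) of Lemma~\ref{lem_diff}.

Fix $\rho$. We first show that $e^\rho$ is supported on an interval of size $P$. If $M_0\ne0$, this is $(B_J)$. If $M_0=M_1=M_2=0$, the support lies in $I_0$.

In the remaining case, $M_0=0$ and $M_1=-M_2\ne0$, so \eqref{eq_F} gives $|k-k'|=O(w)$. If $I_0$ meets $I_1\cup I_2$, all three intervals lie in an interval of size $O(w)\le P$. Otherwise Lemma~\ref{lem_diff}(v) and (S5) with $i=0$ give
$$
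e_0^\rho(\Z)=e^\rho(\Z)\equiv0\pmod Q .
$$
Since $|e_0^\rho(\Z)|\le10w<Q$ and $e_0^\rho$ does not change sign, we get $e_0^\rho=0$. The support of $e^\rho$ then lies in $I_1\cup I_2$, which again fits in an interval of size $P$.

Let $z_*$ be the left end of such an interval. By (S5) and the binomial theorem, $Q$ divides $\langle(z-z_*)^i,e^\rho\rangle$ for $0\le i\le8$. These integers have absolute value at most $3P^9<Q$, so they vanish. Thus $e^\rho$ is orthogonal to every real polynomial of degree at most $8$.

By Lemma~\ref{lem_diff}(ii), all but at most four nonzero values of $e^\rho$ have one sign. So $e^\rho$ changes sign at most eight times, and some polynomial of degree at most $8$ has the strict sign of $e^\rho$ at every point of its support. Orthogonality forces $e^\rho=0$. This holds for all $\rho$, so $\bx$ and $\bx'$ have the same rows.
\end{IEEEproof}

\begin{theorem}\label{thm_main}
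For all fixed integers $q\ge2$ and $b\ge1$, there is a constant $\gamma=\gamma(q,b)$ such that
$$
A_q(n,b)\ge\frac{q^n}{n^2(\log n)^{\gamma}}
$$
for all sufficiently large $n$. Consequently, the minimum redundancy of a $(1,1,b)$-code is $2\log n+O(\log\log n)$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem_equal}, the regular sequences with a given syndrome form a $(1,1,b)$-code. By Lemma~\ref{lem_regular} and \eqref{eq_count}, one of these codes has the stated size. The second statement follows from the bound $A_q(n,b)=O(q^n/n^2)$ of \cite[Theorems IV.1 and V.1]{YG}.
\end{IEEEproof}

\begin{remark}
The vectors of Lemma~\ref{lem_query} that we use have length $O(\sqrt{\log n})$, so the greedy search takes time $n^{o(1)}$. The syndrome is therefore computable in polynomial time. Given the syndrome of the code, one decodes in polynomial time by testing the $O(n^2)$ possible preimages of the received sequence. We do not give an efficient encoder, and the constant $\gamma$ produced by the proof is very large.
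\end{remark}

\section{Extension to One Insertion or One Substitution}\label{sec_ext}
In this section $b=1$. By \cite[Theorem VI.1]{YG}, a code correcting one insertion and one transposition has size $O(q^n/n^2)$, and so does a code correcting one substitution and one transposition.

\begin{theorem}\label{thm_ext}
Fix $q\ge2$. For each of the following two channels, with the errors in either order, the minimum redundancy of a code of length $n$ is $2\log n+O(\log\log n)$:
\begin{enumerate}[$(i)$]
\item one insertion and at most one transposition;
\item at most one substitution and at most one transposition.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Suppose that $\bx$ and $\bx'$ have a common output $\by$. Reversing the errors gives $\bx,\bx'\in\cB^1_{1,1}(\by)$. As in Lemma~\ref{lem_rows}, the deletion may be performed first. So $\bx$ and $\bx'$ are within one transposition of two subsequences $\bu$ and $\bu'$ of $\by$ of length $n$. These have a common subsequence of length $n-1$, which lies in $\cB^1_{1,1}(\bx)\cap\cB^1_{1,1}(\bx')$. Hence the code of Theorem~\ref{thm_main} works for this channel.

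(ii) Index the rows by $\rho\in\Sigma_q$, and change the syndrome in two places. In (S1), take the weights modulo $3$. In the definition of $\psi_j$, replace $S(\bx^1)$ by $\sum_\rho\rho\,S(\bx^\rho)$.

Let regular sequences $\bx,\bx'$ have the same syndrome and a common output $\by$. We may assume that the substitution comes first, and we denote the intermediate sequences by $\bu$ and $\bu'$. By (S1), there are two possibilities. Either no substitution occurs in either sequence, and then we set $p=p'=1$. Or the substitutions, at positions $p$ and $p'$, both replace the same symbol $\alpha$ by the same symbol $\alpha'\ne\alpha$. Put
$$
\mu_1=\phi(\bu)-\phi(\by),\qquad \mu_2=\phi(\by)-\phi(\bu'),\qquad \mu_0=\mu-\mu_1-\mu_2,
$$
and define $e_a^\rho$ in the same way from the prefix sums of row $\rho$.

Each $e_0^\rho$ is either zero or $\pm1$ times the indicator of $[\min(p,p'),\max(p,p')-1]$. It can be nonzero only in rows $\alpha$ and $\alpha'$, where it has opposite signs. Parts (i), (ii), (iv) and (v) of Lemma~\ref{lem_diff} follow from Lemma~\ref{lem_local} as before, with every $\pi_p$ replaced by the identity. In place of (iii) we have
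$$
\Big|\sum_\rho\rho\,e_0^\rho(\Z)\Big|\ge|p-p'|\ge|I_0|/w-6 .
$$
For $a=1,2$, the function $\sum_\rho\rho\,e_a^\rho$ has $\ell_1$-norm less than $q$. The proofs in Section~\ref{sec_main} now apply with $\sum_\rho\rho\,e^\rho$ in place of $e^1$, and with $6+2q$ in place of the constant $10$.
\end{IEEEproof}

\section{Conclusion}\label{sec_con}
For one deletion and one transposition, over any fixed alphabet and for any fixed block length, the upper bounds of Ye and Ge are tight up to a power of $\log n$. For block length $1$, the same holds with an insertion or a substitution in place of the deletion.

We leave three questions. The first is whether $A_q(n,b)=\Theta(q^n/n^2)$. Our construction loses a constant factor at each scale, and a further polylogarithmic factor because markers can be of order $\log n$ apart. The second is whether one code with redundancy $2\log n+O(\log\log n)$ can handle all block lengths up to $b$; our rows depend on the exact value of $b$. The third is whether the coefficient $t+1$ is attainable for one deletion and $t\ge2$ transpositions. In that case the relation \eqref{eq_F} has up to $2t+1$ terms of mixed signs, and convexity no longer forces it to be trivial.

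\begin{thebibliography}{99}
\bibitem{Damerau} F.~J. Damerau, ``A technique for computer detection and correction of spelling errors,'' \emph{Commun. ACM}, vol.~7, no.~3, pp.~171--176, 1964.

\bibitem{Lev} V.~I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol.~10, pp.~707--710, 1966.

\bibitem{KKG} M.~Kova\v{c}evi\'c, H.~M. Kiah, and K.~Goyal, ``Bounds on codes correcting adjacent transpositions,'' arXiv:2509.06692.

\bibitem{GGRW} R.~Gabrys, V.~Guruswami, J.~Ribeiro, and K.~Wu, ``Beyond single-deletion correcting codes: Substitutions and transpositions,'' arXiv:2112.09971.

\bibitem{GYM} R.~Gabrys, E.~Yaakobi, and O.~Milenkovic, ``Codes in the Damerau distance for deletion and adjacent transposition correction,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

\bibitem{YG} Z.~Ye and G.~Ge, ``On the maximum size of codes under the Damerau-Levenshtein metric,'' arXiv:2507.04806.

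\bibitem{WVT} S.~Wang, V.~K. Vu, and V.~Y.~F. Tan, ``Codes for correcting asymmetric adjacent transpositions and deletions,'' arXiv:2301.11680.

\bibitem{BWHV} Q.~D. Bui, S.~Wang, M.~Hagiwara, and V.~K. Vu, ``Seed recycling: Explicit codes for mixed synchronization errors matching the leading term of the Gilbert--Varshamov bound,'' arXiv:2610.15631.

\bibitem{EnGad1} E.~En~Gad, ``Polynomially larger deletion codes by linear hashing of substring counts,'' arXiv:2609.19493.

\bibitem{EnGad2} E.~En~Gad, ``Explicit codes correcting $t$ edits with redundancy coefficient $2t-1$,'' arXiv:2612.29627.

\bibitem{Behrend} F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~32, pp.~331--332, 1946.

\bibitem{BGZ} J.~Brakensiek, V.~Guruswami, and S.~Zbarsky, ``Efficient low-redundancy codes for correcting multiple deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, 2018.

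\bibitem{SB} J.~Sima and J.~Bruck, ``On optimal $k$-deletion correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, 2021.

\bibitem{NNW} J.~Nelson, H.~L. Nguyen, and D.~P. Woodruff, ``On deterministic sketching and streaming for sparse recovery and norm estimation,'' \emph{Linear Algebra Appl.}, vol.~441, 2014.

\bibitem{RSR} K.~V. Rashmi, N.~B. Shah, and K.~Ramchandran, ``A piggybacking design framework for read- and download-efficient distributed storage codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.

\bibitem{Green} B.~Green, ``A Szemer\'edi-type regularity lemma in abelian groups, with applications,'' \emph{Geom. Funct. Anal.}, vol.~15, pp.~340--376, 2005.
\end{thebibliography}
\end{document}
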